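# A Complete Execution Model for Constraint Handling Rules without Range Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantics $\omega_!$ of Betz, Raiser and Frühwirth is sound and complete for the abstract semantics of Constraint Handling Rules and avoids trivial non-termination, but it is limited to range-restricted programs. We remove this limitation. For any decidable constraint theory with syntactic equality, we define an effective semantics $\omega_\exists$ that is sound and complete for all programs and avoids trivial non-termination without a propagation history. On range-restricted programs it agrees with $\omega_!$ step by step. We also prove that propagation rules without built-in constraints in their bodies terminate in two cases: if they are non-recursive, and, over finite trees and without guards, if their Skolem chase terminates. The condition on built-in constraints cannot be dropped: no effective, sound and complete execution model terminates on all non-recursive propagation programs over finite trees.

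**Keywords:** Constraint Handling Rules, Operational Semantics, Persistent Constraints, Local Variables, Termination

## 1 Introduction

Constraint Handling Rules (CHR) is a language of guarded rules that rewrite multisets of constraints (Frühwirth 2009). Its abstract semantics, which we use in the formulation $\omega_e$ of Raiser et al. (2009), is convenient for proofs. It is unsuitable for execution, because a propagation rule can be applied to the same constraints forever. This is called *trivial non-termination*.

Implementations prevent it by recording which propagation rules have fired on which constraints (Abdennadher 1997; Duck et al. 2004). Such a *propagation history* sacrifices completeness, since some constraints derivable in $\omega_e$ are never produced.

Betz, Raiser and Frühwirth (2010) showed that completeness can be kept. Their semantics $\omega_!$ represents the outcome of arbitrarily many firings by *persistent constraints* and forbids transitions that leave the state unchanged. Their main result is that $\omega_!$ is sound and complete with respect to $\omega_e$ for *range-restricted* programs, in which every variable of a rule occurs in its head. They note that the result fails for other programs and leave the general case to future work.

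We settle the general case. Our semantics $\omega_\exists$ replaces persistent constraints by *persistent scopes*, whose copies have variables of their own and may depend on several other copies at once. Under the assumptions on the constraint theory given in Sect. 2.1, we prove the following.

1. $\omega_\exists$ is sound and complete with respect to $\omega_e$ for every program (Theorems 1 and 2).
2. It coincides with $\omega_!$ on range-restricted programs, and its transitions are computable (Theorems 3 and 4).
3. It has no trivial non-termination. Moreover, non-recursive propagation rules without built-in constraints in their bodies cannot run forever on their own (Theorem 5). Over finite trees and without guards, a terminating Skolem chase can replace non-recursiveness (Theorem 6).
4. Once bodies may contain equations, no effective, sound and complete model terminates on all non-recursive propagation programs over finite trees (Theorem 7).

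**Example 1.1.** Consider the goal $a$ and the program
$$
\begin{array}{lcrcl}
g&@&a&\Longrightarrow&b(X)\\
p&@&b(X),b(Y)&\Longrightarrow&e(X,Y)\\
q&@&b(X),b(X)&\Longrightarrow&\mathit{clash}.
\end{array}
$$
In $\omega_e$ it builds arbitrary finite graphs without loops and never derives $\mathit{clash}$. With a propagation history, $g$ fires once and no edge appears. If $b(X)$ is made persistent as in $\omega_!$, then $q$ fires, which is unsound. Moreover, $g$ keeps firing, because each firing brings a new variable. In $\omega_\exists$ the program stops after two transitions, in a state that describes exactly the states reachable in $\omega_e$.

Section 2 recalls $\omega_e$ and $\omega_!$. Section 3 defines $\omega_\exists$ and states its soundness and completeness, and Sect. 4 treats its implementation. Termination and related work are the subject of Sect. 5, and Sect. 6 concludes. The proofs are in the appendix.

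## 2 Preliminaries

### 2.1 The Syntax of CHR

Constraints are either *CHR constraints* or *built-in constraints*. The latter are interpreted by a decidable first-order theory $\mathcal{CT}$ in which $\doteq$ is syntactic equality. In particular, function symbols are injective. We write $\varphi\models\psi$ for $\mathcal{CT}\models\forall(\varphi\to\psi)$. For lists $K,K'$ of CHR constraints with the same symbols, $K\doteq K'$ equates corresponding arguments.

A program is a finite set of rules
$$r\ @\ H_1\backslash H_2\Leftrightarrow G\mid B_c,B_b .$$
The kept head $H_1$, the removed head $H_2$ and the body $B_c$ consist of CHR constraints, and the head $H=H_1,H_2$ is non-empty. The guard $G$ and the body $B_b$ are conjunctions of built-in constraints. A *propagation rule* has $H_2=\emptyset$ and is written with $\Longrightarrow$. The variables of a rule that do not occur in $H$ are its *local variables*.

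### 2.2 Equivalence-based Operational Semantics $\omega_e$

**Definition 2.1 ($\omega_e$).** A state $\langle\mathbb G;\mathbb B;\mathbb V\rangle$ consists of a multiset $\mathbb G$ of CHR constraints, a built-in store $\mathbb B$ and a set $\mathbb V$ of global variables. It is *failed* if $\mathbb B\models\bot$. Variables occurring in neither $\mathbb G$ nor $\mathbb V$ are *strictly local*. The equivalence $\equiv_e$ is generated by:

1. applying $[X/t]$ to $\mathbb G$ when $X\doteq t$ is a conjunct of $\mathbb B$;
2. replacing $\mathbb B$ by a store that is equivalent once the strictly local variables of both are existentially quantified;
3. dropping global variables that do not occur;
4. identifying failed states.

Transitions act on equivalence classes. For a variant of a rule whose local variables do not occur in $\mathbb G,\mathbb B,\mathbb V$,
$$\langle H_1\uplus H_2\uplus\mathbb G;\,G\wedge\mathbb B;\,\mathbb V\rangle\rightarrowtail_e\langle H_1\uplus B_c\uplus\mathbb G;\,G\wedge B_b\wedge\mathbb B;\,\mathbb V\rangle .$$

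From now on $\mathbb V$ is fixed and omitted. We allow existential quantifiers in built-in stores, where they merely mark strictly local variables.

Let $r$ be a rule with fresh variables $\bar x$, and let $K=K_1,K_2$ be a list of constraints with the same symbols as $H_1,H_2$. Let $N$ be $B_c$ with its arguments replaced by distinct fresh variables $\bar n$. We put
$$\mathit{pre}_r(K)=\exists\bar x\,(K\doteq H\wedge G),\qquad \mathit{post}_r(K,N)=\exists\bar x\,(K\doteq H\wedge G\wedge B_b\wedge N\doteq B_c).$$
If $K$ lists distinct occurrences in $\mathbb G$ and $\mathbb B\models\mathit{pre}_r(K)$, then *applying $r$ to $K$* in $\langle\mathbb G;\mathbb B\rangle$ yields
$$\langle(\mathbb G-K_2)\uplus N;\ \mathbb B\wedge\mathit{post}_r(K,N)\rangle .$$

### 2.3 Operational Semantics with Persistent Constraints $\omega_!$

**Definition 2.2 ($\omega_!$; Betz et al. 2010).** A state $\langle\mathbb L;\mathbb P;\mathbb B\rangle$ has a linear store $\mathbb L$ and a persistent store $\mathbb P$. The equivalence $\equiv_!$ is generated by the four operations above and by contraction of duplicates in $\mathbb P$.

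A range-restricted rule is applied as in $\omega_e$, with its head drawn from both stores, but nothing is removed from $\mathbb P$. The body $B_c$ joins $\mathbb L$ if a linear constraint is removed, and joins $\mathbb P$ otherwise. The application is a transition $\rightarrowtail_!$ if it changes the equivalence class.

We need two basic facts. For $\omega_e$ they go back to Raiser et al. (2009).

**Lemma 1 (Equivalence Criterion).** *Let two non-failed states have built-in stores $\mathbb B,\mathbb B'$ and disjoint tuples $\bar y,\bar y'$ of non-global variables. They are equivalent iff their CHR constraints can be arranged in lists $S,S'$ such that*
$$\mathbb B\models\exists\bar y'(\mathbb B'\wedge S\doteq S')\quad\text{and}\quad\mathbb B'\models\exists\bar y(\mathbb B\wedge S\doteq S').$$
*In $\omega_!$, the lists must pair constraints from the same kind of store, and persistent constraints may be listed repeatedly.*

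**Lemma 2 (Matching).** *Up to equivalence, the $\omega_e$ successors of a non-failed state are the results of applying a rule to a list $K$. The same holds for rule applications in $\omega_!$, where $K$ may repeat persistent constraints and the stores are updated as in Definition 2.2.*

## 3 Operational Semantics with Persistent Scopes $\omega_\exists$

The semantics rests on four ideas.

1. What persists is a group of constraints together with its local variables. Each copy, called a *cell*, has fresh variables.
2. A cell may use variables of several other cells. The persistent store lists the dependency patterns, called *cones*, that can be reproduced at will.
3. A rule that removes or binds something in a cell affects that copy only. The affected cells and the rule body are merged into a new kind of cell, and the old kinds stay available.
4. New cells are split into independent parts, and parts that are already present are dropped. As in $\omega_!$, a transition must change the state.

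### 3.1 Definition

Each state has a finite set of *root variables* that includes $\mathbb V$. They are shared by all cells.

**Definition 3.1 (Scopes and Cells).** A *scope* is a symbol $s$ with a definition $s(\bar y;\bar z):=(M;C)$. Here $\bar y,\bar z$ are distinct formal variables and $\bar z$ is non-empty. $M$ is a multiset of CHR constraints whose arguments are pairwise distinct variables from $\bar z$. $C$ is a built-in store over $\bar y$, $\bar z$ and the root variables.

A *cell* is an atom $c=s(\bar u;\bar v)$ whose arguments are distinct non-root variables. It *uses* $\bar u$ and *owns* $\mathit{own}(c)=\bar v$. We write $M(c)$ and $C(c)$ for the instantiated definition. We extend $\mathit{own}$, $M$ and $C$ to sets of cells by union, multiset union and conjunction.

Every scope created below owns a dummy variable $i$, so that $\bar z$ is never empty.

**Definition 3.2 (Configurations and Cones).** A *configuration* is a finite set of cells in which every variable has exactly one owner and the relation "uses a variable owned by" is acyclic. A subset is *closed* if it contains the owners of all variables it uses. The *cone* of a cell $c$ is the least closed subset containing $c$, and $c$ is its *top*. A *copy* of a configuration arises by renaming non-root variables.

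**Definition 3.3 ($\omega_\exists$ State).** A state is a triple $\sigma=\langle\mathbb L;\mathbb P;\mathbb B\rangle$. The linear store $\mathbb L$ and the built-in store $\mathbb B$ are over the root variables. $\mathbb P$ is a finite set of cones, taken up to copies, such that:

- **(S1)** the cone of every cell of a member of $\mathbb P$ is in $\mathbb P$;
- **(S2)** if $\gamma\in\mathbb P$ has top $c$, then $\mathbb B\wedge C(\gamma\setminus\{c\})\models\exists\,\mathit{own}(c).\,C(c)$.

An *expansion* of $\sigma$ is a configuration $E$ all of whose cones are in $\mathbb P$. It determines the $\omega_e$ state
$$\sigma[E]=\langle\mathbb L\uplus M(E);\ \mathbb B\wedge C(E)\rangle ,$$
called an *instance* of $\sigma$. The set of $\omega_e$ states equivalent to an instance is denoted $[\![\sigma]\!]$. A *goal* is a state $\langle\mathbb G;\emptyset;\mathbb B\rangle$.

Condition (S2) says that adding a cell never constrains the variables already there. The next definition provides the test by which unchanged states are recognized.

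**Definition 3.4 (Subsumption).** Let the non-global root variables $\bar y_\tau,\bar y_\sigma$ of states $\tau,\sigma$ be renamed apart. Let $f$ map each scope of $\tau$ to a scope of $\sigma$, possibly reordering the used and the owned argument positions. Suppose that $f\gamma\in\mathbb P_\sigma$ and $M(fc)=M(c)$ for all $\gamma\in\mathbb P_\tau$ and $c\in\gamma$. For some ordering of the linear stores, put
$$\rho=(\mathbb L_\tau\doteq\mathbb L_\sigma)\wedge\bigwedge_{\gamma\in\mathbb P_\tau}\forall\,\mathit{own}(\gamma).\,\big(C(\gamma)\leftrightarrow C(f\gamma)\big).$$
We write $\tau\preceq\sigma$ if these choices can be made so that
$$\mathbb B_\tau\models\exists\bar y_\sigma(\mathbb B_\sigma\wedge\rho)\quad\text{and}\quad\mathbb B_\sigma\models\exists\bar y_\tau(\mathbb B_\tau\wedge\rho).$$
We write $\tau\approx\sigma$ if $\tau\preceq\sigma$ and $\sigma\preceq\tau$.

Splitting takes over the role of contraction. Call a cone in $\mathbb P$ *maximal* if no copy of it is a proper subset of a member of $\mathbb P$.

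**Definition 3.5 (Splitting).** Let $\gamma=A\cup\{c\}$ be a maximal cone with top $c\notin A$, and let $\bar v$ be the arguments of $M(c)$. Partition $M(c)$ into $m\ge0$ non-empty parts $M_j$ with arguments $\bar v_j$, and choose closed *anchors* $A_j\subseteq A$. Put
$$\Psi=\exists\,(\mathit{own}(c)\setminus\bar v).\,C(c),\qquad\Psi_j=\exists\,(\mathit{own}(\gamma\setminus A_j)\setminus\bar v_j).\,C(\gamma\setminus A_j).$$
These data form a *splitting* if $\mathbb B\wedge C(A)\models\Psi\leftrightarrow\bigwedge_j\Psi_j$.

To *split* $\gamma$, choose a splitting with $m$ largest and, among those, with $\sum_j|A_j|$ smallest. Delete $\gamma$ from $\mathbb P$. Part $j$ is *present* if the remaining state has an expansion $A_j\cup\{d\}$ with $M(d)=M_j$ and
$$\mathbb B\wedge C(A_j)\models\Psi_j\leftrightarrow\exists\,(\mathit{own}(d)\setminus\bar v_j).\,C(d).$$
For every part that is not present, create a scope $s_j(\mathit{own}(A_j);\bar v_j,i):=(M_j;\Psi_j)$ and add the cone consisting of this cell and $A_j$.

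A splitting always exists. Take a single part anchored at $A$, or, by (S2), no part at all if $M(c)$ is empty.

Call a cell $c$ with cone $\gamma$ *rigid* if $M(c)$ is a single constraint and
$$\mathbb B\wedge C(\gamma)\wedge C(c')\models M(c)\doteq M(c'),$$
where $c'$ is $c$ with its owned variables renamed afresh. Rigid cells behave like the persistent constraints of $\omega_!$.

**Definition 3.6 ($\omega_\exists$ Transitions).** A *firing* $(r,T,K)$ in a non-failed state $\sigma=\langle\mathbb L;\mathbb P;\mathbb B\rangle$ consists of a rule $r$, an expansion $T$ and a list $K=K_1,K_2$ of distinct occurrences in $\mathbb L\uplus M(T)$. We require that $T$ is the union of the cones of the cells contributing to $K$, and that $\mathbb B\wedge C(T)\models\mathit{pre}_r(K)$. Let $\Phi=\mathit{post}_r(K,N)$. A *result* $\tau$ of the firing is obtained as follows.

**ApplyLinear** ($K_2$ contains an occurrence from $\mathbb L$). The variables $\mathit{own}(T)$ and $\bar n$ become root variables. Let $R$ be the set of occurrences carried by the rigid cells of $T$. Then
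$$\tau=\big\langle\,((\mathbb L\uplus M(T))-(K_2\cup R))\uplus N;\ \ \mathbb P';\ \ \mathbb B\wedge C(T)\wedge\Phi\,\big\rangle ,$$
where $\mathbb P'$ consists of the cones of $E\setminus T$ for all expansions $E\supseteq T$ of $\sigma$. Here a cell that uses variables of $T$ is read as a cell of the scope obtained by substituting these variables into its definition.

**ApplyPersistent** (otherwise). Put
$$\mathbb B'=\mathbb B\wedge\exists\,\mathit{own}(T),\bar n.\,(C(T)\wedge\Phi).$$

1. Choose a closed set $A\subseteq T$ of largest size such that no cell of $A$ contributes to $K_2$ and, with $U=T\setminus A$,
$$\mathbb B'\wedge C(A)\models\exists\,\mathit{own}(U),\bar n.\,(C(U)\wedge\Phi).\tag{1}$$
The empty set always meets these two conditions.
2. Create the scope
$$w(\mathit{own}(A);\ \mathit{own}(U),\bar n,i):=\big((M(U)-K_2)\uplus N;\ C(U)\wedge\Phi\big).$$
We also write $w$ for the displayed cell. To *dissolve* a $w$-cell is to replace it by the corresponding copy of $U$.
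3. Call a configuration *admissible* if the cone of each of its $w$-cells is a copy of $A\cup\{w\}$, and dissolving all its $w$-cells yields an expansion of $\sigma$. Let $\mathbb P^\circ$ be the set of admissible cones, and let $\tau^\circ=\langle\mathbb L;\mathbb P^\circ;\mathbb B'\rangle$.
4. Go through $\mathbb P^\circ\setminus\mathbb P$ in order of decreasing size, and split each cone that is maximal when its turn comes. The outcome is $\tau$.

There is a transition $\sigma\rightarrowtail_\exists\tau$ if $\tau$ is a result of a firing in $\sigma$ and $\tau\not\approx\sigma$.

In the examples we omit dummy variables and simplify formulas.

**Example 3.1.** In Example 1.1, rule $g$ adds the cone $\{s(;X)\}$ with $s(;X):=(b(X);\top)$. Rule $p$ then fires on two such cells, with $A=T$, and adds
$$\{s(;X),\ s(;Y),\ t(X,Y;X',Y')\},\qquad t(X,Y;X',Y'):=(e(X',Y');\ X'\doteq X\wedge Y'\doteq Y).$$
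Further firings of $g$ and $p$ yield only parts that are present. Rule $q$ cannot fire, since $X\doteq Y$ is not entailed for distinct cells. The state is final.

**Example 3.2.** Now combine $g$ with the single rule $b(X),b(Y)\Longrightarrow X\doteq Y$. When it fires on two $s$-cells, condition (1) admits one of them into $A$. The new cone is $\{s(;X),t(X;Y)\}$ with $t(X;Y):=(b(Y);Y\doteq X)$. The state now describes any number of variables, each occurring in any positive number of $b$-constraints.

### 3.2 Soundness and Completeness

An $\omega_e$ state $\langle\mathbb G\uplus\mathbb G';\mathbb B'\rangle$ *covers* $\langle\mathbb G;\mathbb B\rangle$ if $\mathbb B$ is equivalent to $\exists\bar u.\,\mathbb B'$ for variables $\bar u$ that do not occur in $\mathbb G$ or $\mathbb V$. In that case $\langle\mathbb G;\mathbb B\rangle\equiv_e\langle\mathbb G;\mathbb B'\rangle$, so the covering state differs only by additional CHR constraints. The soundness theorem of Betz et al. allows the same surplus.

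Theorem 1 says that $\omega_e$ can produce every instance of a derivable state, up to such a surplus.

**Theorem 1 (Soundness).** *For every program, if $\langle\mathbb G;\emptyset;\mathbb B\rangle\rightarrowtail_\exists^n\tau$ and $F$ is an expansion of $\tau$, then there is an $\omega_e$ derivation of at least $n$ steps from $\langle\mathbb G;\mathbb B\rangle$ to a state that covers $\tau[F]$.*

Theorem 2 says that every state derivable in $\omega_e$ is represented exactly.

**Theorem 2 (Completeness).** *For every program, if $\langle\mathbb G;\mathbb B\rangle\rightarrowtail_e^*\alpha$, then $\langle\mathbb G;\emptyset;\mathbb B\rangle\rightarrowtail_\exists^*\tau$ for some $\tau$ with $\alpha\in[\![\tau]\!]$.*

Call $\sigma=\langle\mathbb L;\mathbb P;\mathbb B\rangle$ *flat* if each of its cones is a single rigid cell that owns only the arguments of its constraint and a dummy. Let $E_0$ contain one cell for each cone. The corresponding $\omega_!$ state is
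$$\sigma^\flat=\langle\mathbb L;\ M(E_0);\ \mathbb B\wedge C(E_0)\rangle .$$

**Theorem 3 (Conservativity).** *For a range-restricted program, every state $\sigma$ derivable from a goal is flat. Up to $\equiv_!$, the $\omega_!$ successors of $\sigma^\flat$ are exactly the states $\tau^\flat$ with $\sigma\rightarrowtail_\exists\tau$.*

The instances of a flat state contain its linear constraints and any number of copies of each persistent constraint. For range-restricted programs, Theorems 1 and 2 therefore specialize to the soundness and completeness theorems of Betz et al.

## 4 Implementation via Entailment Tests

Definition 3.6 refers to all expansions of a state, but only expansions of bounded size matter. A decision procedure for $\mathcal{CT}$ is thus enough to execute $\omega_\exists$.

**Theorem 4 (Effectiveness).** *Up to the choice of fresh names, every state has finitely many successors. They can be computed from the state and the program.*

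The theorem needs no condition on the program. In particular, it includes the pathological rules that Betz et al. exclude from their implementation. Unlike them, we obtain an interpreter rather than a source-to-source transformation, and we make no claim about its efficiency.

## 5 Discussion

### 5.1 Termination Behavior

A goal that terminates in $\omega_e$ also terminates in $\omega_\exists$. Indeed, $\omega_e$ is finitely branching by Lemma 2, so the derivations from such a goal have bounded length, and Theorem 1 transfers the bound.

A firing of a propagation rule is *non-binding* if $\mathbb B\wedge C(T)\models\exists\bar n.\,\Phi$. This always holds if $B_b=\top$. It also holds when a rule is applied to the same constraints for a second time, because the first application has put $\Phi$ into the store. So trivial non-termination is the infinite repetition of a non-binding firing.

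More generally, call a transition *passive* if it uses ApplyPersistent, $A\cup\{w\}$ is the only cone in $\mathbb P^\circ\setminus\mathbb P$, and $M(w)=N$. A non-binding firing has $A=T$ and $U=\emptyset$, so its transitions are passive. So are all ApplyPersistent transitions in the setting of Theorem 3.

A set of rules is *non-recursive* if it can be ordered as $r_1,\dots,r_n$ so that no CHR symbol in the body of $r_j$ occurs in the head of any $r_k$ with $k\le j$.

**Theorem 5 (Termination of Propagation).**

1. *In any derivation, each firing, taken up to copies, causes only finitely many passive transitions. Hence there is no trivial non-termination.*
2. *There is no infinite sequence of consecutive passive transitions by a non-recursive set of rules.*
3. *A non-recursive program terminates on every goal if the bodies of its propagation rules contain neither built-in constraints nor CHR symbols that occur in a removed head.*

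For recursive rules we turn to the theory of *finite trees* over a signature with infinitely many constants, with equations as built-in constraints. This theory is complete and decidable (Maher 1988).

Call a rule *pure* if it has the form $H\Longrightarrow B_c$. Its *Skolemization* replaces each local variable $Z$ by $f_{r,Z}(\bar x)$, where $f_{r,Z}$ is new and $\bar x$ lists the head variables occurring in $B_c$. The *Skolem chase* of a set of ground facts is the least Herbrand model of these facts and the Skolemized rules, read as Horn clauses. For function-free rules that are weakly acyclic in the sense of Fagin et al. (2005), it is finite for every finite set of facts (Marnette 2009).

**Theorem 6 (Recursive Propagation).** *Let $\mathcal{CT}$ be the theory of finite trees and let $\mathcal R$ be a finite set of pure rules.*

1. *If the Skolem chase of $\mathcal R$ is finite for every finite set of facts, then no derivation of any program contains an infinite sequence of consecutive transitions by $\mathcal R$.*
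2. *The program $\mathcal R$ terminates on $\langle\mathbb G;\emptyset;\top\rangle$ if the Skolem chase of $\mathbb G$, with its variables read as fresh constants, is finite.*

Neither theorem covers unrestricted binding of generated variables, and no other representation of states could do so. Let an *effective execution model* be an algorithm that assigns to each program and goal a transition system with an initial state, computable finite successor sets, and a decidable set of states that *report* the constraint $\mathit{halt}$. Call it *faithful* if a reporting state is reachable exactly when $\omega_e$ reaches a non-failed state containing $\mathit{halt}$.

Faithfulness is a weak form of soundness and completeness. By Theorems 1 and 2 it holds for $\omega_\exists$, where a non-failed state reports $\mathit{halt}$ if that constraint occurs in $\mathbb L$ or in a cone.

**Theorem 7 (Limits of Termination).** *Over finite trees, no faithful effective execution model terminates for all non-recursive programs of propagation rules and all goals.*

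### 5.2 Related Work

The closest work is that of Betz et al. (2010). We take from it the division into a linear and a persistent store, the two modes of rule application, irreflexivity, and the form of Theorems 1 and 2. Their persistent constraints were inspired by the linear logical algorithms of Simmons and Pfenning (2008).

Haemmerlé (2011) also uses persistent constraints with contraction. His semantics fixes in advance which symbols are persistent, and requires kept heads to be persistent and removed heads to be linear. Its correctness result concerns the classical logical reading, under confluence and data-sufficiency assumptions, rather than derivability in $\omega_e$.

Replicating a group of atoms together with its private names is familiar from the $\pi$-calculus. Nested replication is used to represent sets of depth-bounded processes (Wies et al. 2010; D'Osualdo and Stutz 2020), and our scopes build on this idea. Nesting alone does not suffice for CHR. Unfold a closed formula built from CHR constraints with $\otimes$, $!$ and $k$ existential quantifiers. Two variables that share a constraint are bound on one branch of the unfolding, so at most $k$ variables can pairwise share constraints. Example 1.1, however, produces complete graphs of every size. This is why a cell may depend on several unrelated cells, much as an event does in the unfolding of a Petri net (Nielsen et al. 1981).

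For pure rules over finite trees, our splitting amounts to the decomposition of existential rules into pieces (Baget et al. 2011; Carral et al. 2022). Theorem 6 transfers chase termination, a property of sets of facts, to a multiset setting in which each rule instance creates unboundedly many distinct variables.

## 6 Conclusion and Future Work

We have extended the soundness and completeness of persistent constraints from range-restricted programs to all CHR programs. The extension is effective, avoids trivial non-termination, and leaves the behavior of range-restricted programs unchanged. It comes with termination guarantees for propagation rules that create variables.

These guarantees do not cover general rules that remove constraints from cells or bind their variables. For binding, Theorem 7 rules out a guarantee even without recursion. For non-recursive programs that remove but never bind, we leave open whether a richer notion of state gives a natural terminating model. A source-to-source implementation and sharper subsumption tests also remain to be developed.

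## Appendix: Proofs

### A.1 Basic Facts

**Proof of Lemma 1.** The stated condition is reflexive and symmetric. It is transitive because pairings compose, after repeating persistent constraints where necessary. It holds for each generating operation on non-failed states, and no operation relates a failed state to a non-failed one. So equivalence implies it.

Conversely, operation 2 turns both built-in stores into $\mathbb B\wedge\mathbb B'\wedge S\doteq S'$. An argument $t$ can then be exchanged for its partner $t'$ as follows. Add $X\doteq t$ for a fresh $X$, replace the argument by $X$, change the equation to $X\doteq t'$, substitute, and drop the equation. Contraction supplies the repetitions. ∎

**Proof of Lemma 2.** The formulas $\mathit{pre}_r$ and $\mathit{post}_r$ depend only on the arguments of $K$ and $N$. By Lemma 1, equivalent states therefore admit corresponding applications with equivalent results.

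If a representative has the shape required by the transition rule, apply the rule to the displayed head. By injectivity, $K\doteq H$ identifies the head variables of the two variants, so the result is equivalent to that of the transition.

Conversely, let $\mathbb B\models\mathit{pre}_r(K)$. Adding $K\doteq H\wedge G$ for a fresh variant and replacing $K$ by $H$ gives an equivalent state of the required shape. Its successor is equivalent to the result of applying $r$ to $K$. This direction holds for failed states as well. ∎

**Lemma 3.** *If $F$ is a closed subset of an expansion $E$, then*
$$\mathbb B\wedge C(F)\models\exists\,\mathit{own}(E\setminus F).\,C(E\setminus F).$$
*Hence $\mathbb B\wedge C(E)$ and $\mathbb B\wedge C(F)$ entail the same formulas over $\mathit{own}(F)$ and the root variables. In particular, the instances of a non-failed state are non-failed.*

*Proof.* Add the cells of $E\setminus F$ in dependency order and apply (S2) to each. ∎

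**Lemma 4.** *If $\tau\preceq\sigma$, then $[\![\tau]\!]\subseteq[\![\sigma]\!]$.*

*Proof.* If $F$ is an expansion of $\tau$, then $fF$ is an expansion of $\sigma$ with $M(fF)=M(F)$. Since $F$ is the union of its cones, $\rho\models C(F)\leftrightarrow C(fF)$. Use the two entailments of Definition 3.4, keeping the values of $\mathit{own}(F)$. They show that $\tau[F]$ and $\sigma[fF]$ are both failed or satisfy the criterion of Lemma 1. ∎

Note also that two states with the same $\mathbb L$ and $\mathbb P$ and equivalent built-in stores are related by $\approx$, with $f$ the identity.

### A.2 Soundness and Completeness

Covering is transitive. It is also preserved by rule application. Suppose that $\beta$ covers $\alpha$, and that $r$ is applied to $K$ in $\alpha$ with $\bar n$ fresh for $\beta$. The store of $\beta$ entails that of $\alpha$, so $r$ can be applied to $K$ in $\beta$. The quantified variables $\bar u$ do not occur in $\mathit{post}_r(K,N)$, so the second result covers the first.

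**Lemma 5.** *Let $\sigma'$ arise from a state $\sigma$ by splitting a maximal cone $\gamma$. Then $\sigma'$ is a state, $[\![\sigma]\!]\subseteq[\![\sigma']\!]$, and every instance of $\sigma'$ is covered by an instance of $\sigma$.*

*Proof.* (S1) holds because $\gamma$ is maximal and the anchors are closed. (S2) for a new cone is Lemma 3 for $A_j\subseteq\gamma$ in $\sigma$.

Let $E$ be an expansion of $\sigma$. By maximality, no cell uses the variables of a cell whose cone is a copy of $\gamma$. Replace each such cell $c$ by one cell per part, namely the $s_j$-cell or the cell $d$ witnessing that the part is present. Keep the variables $\bar v_j$ and choose the other owned variables fresh. This gives an expansion $F$ of $\sigma'$ with $M(F)=M(E)$. By the equivalences in Definition 3.5, the two built-in stores agree up to strictly local variables. So $\sigma[E]\equiv_e\sigma'[F]$.

Now let $F$ be an expansion of $\sigma'$. No cell uses the variables of an $s_j$-cell. Replace each $s_j$-cell by a copy of $\gamma\setminus A_j$ over its copy of $A_j$, keeping $\bar v_j$ and choosing the other owned variables fresh. This gives an expansion $E$ of $\sigma$ with $M(F)\subseteq M(E)$. Quantifying the fresh variables turns each inserted formula into $\Psi_j$. So $\sigma[E]$ covers $\sigma'[F]$. ∎

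**Lemma 6.** *Let $\tau$ be a result of a firing $(r,T,K)$ in $\sigma$.*

- (a) *$\tau$ is a state, $\mathbb P_\sigma\subseteq\mathbb P_\tau$, and $\mathbb B_\tau\models\mathbb B_\sigma$.*
- (b) *For every expansion $E\supseteq T$ of $\sigma$, applying $r$ to $K$ in $\sigma[E]$ yields a member of $[\![\tau]\!]$.*
- (c) *For every expansion $F$ of $\tau$, one or more rule applications lead from some instance of $\sigma$ to a state covering $\tau[F]$.*

*Proof for ApplyLinear.* Since $T$ is closed, the cone in $E$ of a cell $c\notin T$ lies within the union of $T$ and the cone of $c$ in $E\setminus T$. This has two consequences. First, (S2) is inherited, because the new built-in store entails $\mathbb B\wedge C(T)$. Second, $F$ is an expansion of $\tau$ iff $F\cup T$ is an expansion of $\sigma$. Condition (S1) is immediate. Taking for $E$ the disjoint union of $T$ and an old cone shows that old cones survive. This proves (a).

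For (c), apply $r$ to $K$ in $\sigma[F\cup T]$. The result is $\tau[F]$ together with the constraints in $R$ that are not in $K_2$.

For (b), let $F$ consist of $E\setminus T$ and a fresh duplicate $c'$ of each rigid $c\in T$ whose constraint is not in $K_2$. Then $F\cup T$ is an expansion of $\sigma$. By (S2), the conjuncts $C(c')$ can be added to the result of the application without changing its class. By rigidity, each $M(c)$ can then be exchanged for $M(c')$. This yields $\tau[F]$.

*Proof for ApplyPersistent.* Only cones outside $\mathbb P$ are split. By Lemma 5, it is therefore enough to treat $\tau^\circ$.

A closed subset of an admissible configuration dissolves to a closed subset of an expansion, so it is admissible. Conversely, suppose all cones of a configuration are admissible. Then it dissolves to a union of closed subsets, each of which is an expansion of $\sigma$, and this union is again an expansion. Hence (S1) holds, and the expansions of $\tau^\circ$ are exactly the admissible configurations. Old cones are clearly admissible.

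For the cone $A\cup\{w\}$, (S2) is condition (1). Let $\gamma$ be an admissible cone whose top $c$ is not a $w$-cell. Since $C(w)$ entails $C(U)$, the formula $C(\gamma\setminus\{c\})$ entails the formulas of all cells below $c$ in the dissolved configuration. So (S2) is inherited from $\sigma$. This proves (a).

For (b), put $F=(E\setminus U)\cup\{w\}$. It is acyclic, because $w$ uses only variables of $A$, which is closed and disjoint from $U$. It dissolves to $E$, so it is admissible. We have
$$\tau^\circ[F]=\langle((\mathbb L\uplus M(E))-K_2)\uplus N;\ \mathbb B'\wedge C(E)\wedge\Phi\rangle .$$
This is the result of the application, since $C(E)\wedge\Phi$ entails the additional conjunct of $\mathbb B'$.

For (c), let $F$ be admissible. Obtain an expansion $E$ of $\sigma$ by dissolving $F$ and adding a disjoint copy $T^*$ of $T$. Each $w$-cell of $F$ determines a copy of $T$ in $E$. Starting from $\sigma[E]$, apply $r$ once to the copy of $K$ belonging to $T^*$, and once to the copy belonging to each $w$-cell. In the latter case use that cell's variables for $\bar n$.

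Each application removes constraints only from its own copy of $U$. These copies are pairwise disjoint. They are also disjoint from all the copies of $A$, which lie in $T^*$ or consist of cells of $F$ that were not dissolved. So no application disables another.

The final CHR store contains $\mathbb L\uplus M(F)$. The final built-in store is $\mathbb B\wedge C(T^*)\wedge\Phi^*\wedge C(F)$, where $\Phi^*$ belongs to the application on $T^*$. Quantifying $\mathit{own}(T^*)$ and the fresh variables of that application gives $\mathbb B'\wedge C(F)$. So the final state covers $\tau^\circ[F]$. ∎

**Proof of Theorem 1.** We use induction on $n$. A goal has only the empty expansion. For a last transition $\sigma\rightarrowtail_\exists\tau$, Lemma 6(c) gives a non-empty sequence of applications from some $\sigma[E]$ to a state covering $\tau[F]$. By induction, $\omega_e$ reaches a state $\beta$ covering $\sigma[E]$ in at least $n-1$ steps. Rename the additional variables of $\beta$ apart and repeat the applications in $\beta$. By Lemma 2 they are $\omega_e$ transitions, and the state reached covers $\tau[F]$. ∎

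**Proof of Theorem 2.** We use induction on the $\omega_e$ derivation, whose first state is the instance of the goal. Let $\alpha\in[\![\sigma]\!]$ with $\sigma$ derivable, and let $\alpha\rightarrowtail_e\alpha'$. If $\sigma$ is failed, then so are $\alpha$ and $\alpha'$, and $\alpha'\in[\![\sigma]\!]$.

Otherwise, by Lemmas 2 and 3, $\alpha'$ is equivalent to the result of applying some $r$ to some $K$ in an instance $\sigma[E]$. Let $T$ be the union of the cones of the cells contributing to $K$. By Lemma 3, $(r,T,K)$ is a firing. Any result $\tau$ satisfies $\alpha'\in[\![\tau]\!]$ by Lemma 6(b). Either $\sigma\rightarrowtail_\exists\tau$, or $\tau\approx\sigma$ and $\alpha'\in[\![\sigma]\!]$ by Lemma 4. ∎

### A.3 Conservativity and Effectiveness

**Proof of Theorem 3.** Goals are flat, and failed states have no successors in either semantics. Let $\sigma$ be flat and non-failed. By (S2) and rigidity, each solution of $\mathbb B$ determines exactly one value for the constraint of each cell. So for any expansion $T$ disjoint from $E_0$,
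$$\sigma^\flat\equiv_!\langle\mathbb L;\ M(E_0\cup T);\ \mathbb B\wedge C(E_0\cup T)\rangle .$$
By Lemmas 2 and 3, the firings in $\sigma$ thus correspond to the $\omega_!$ rule applications in $\sigma^\flat$, with one cell in $T$ for each use of a persistent constraint. We show that the results agree, and then that the two tests for change agree.

*ApplyLinear.* Cells use no variables, so $\mathbb P'=\mathbb P$. All cells are rigid, so none of $M(T)$ enters the linear store. Thus $\tau$ is flat, and $\tau^\flat$ is the $\omega_!$ result after contracting $M(T)$.

*ApplyPersistent.* Among the variables of $T$, the formula $\Phi$ mentions only arguments of constraints, and these are determined by the root variables. Hence (1) holds when $A$ consists of all cells not contributing to $K_2$. So $M(w)=N$. As old cells use no variables, $A\cup\{w\}$ is the only new cone.

By range restriction and injectivity, $C(T)\wedge\Phi$ determines $\bar n$ from the root variables. Partition $N$ into singletons with empty anchors. Each $\Psi_j$ is then a projection of $C(T)\wedge\Phi$, so it has exactly one solution for each solution of $\mathbb B'$. Under $\mathbb B'\wedge C(A)$, the formula $\Psi$ is solvable and entails every $\Psi_j$. Hence $\Psi\leftrightarrow\bigwedge_j\Psi_j$ holds. This is the unique optimal splitting, and its cells are rigid, so $\tau$ is flat.

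The built-in stores of $\tau^\flat$ and of the $\omega_!$ result both project to $\mathbb B'$ on the root variables. Pair each constraint of $M(E_0\cup T)$ with the cell of the same cone. Pair each constraint of $N$ with its new cell, or with the cell that made it present. Lemma 1 shows that the two states are equivalent, unless both are failed, in which case they are equivalent anyway.

*Change.* We claim that $\tau\approx\sigma$ iff $\tau^\flat\equiv_!\sigma^\flat$. If $\tau$ is failed, both statements are false. Otherwise, under $\mathbb B_\tau\wedge\mathbb B_\sigma$, the conjunct of $\rho$ for a cone $\{c\}$ says that the constraints of $c$ and $fc$ have the same value. So $\tau\preceq\sigma$ is the condition of Lemma 1 for the pairing given by $f$, except that some persistent constraints of $\sigma^\flat$ may remain unpaired.

If $\tau^\flat\equiv_!\sigma^\flat$, choosing one partner for each persistent constraint gives both subsumptions. Conversely, in each state group the persistent constraints into classes of entailed equality. The two entailments show that $f$ preserves and reflects entailed equality, so it is injective on classes. The reverse subsumption gives an injection the other way. Thus $f$ meets every class, the pairing extends to all persistent constraints, and Lemma 1 applies. ∎

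**Proof of Theorem 4.** Let $k$ bound the size of the cones in $\mathbb P$. A firing has $|T|\le k|K|$, so there are finitely many firings up to copies. In ApplyLinear, every cone in $\mathbb P'$ has at most $k$ cells and is found in an expansion of size at most $|T|+k$.

In ApplyPersistent, consider an admissible cone whose top $c$ is not a $w$-cell. Follow dependencies from $c$, stopping at $w$-cells. Each cell reached either belongs to the cone of $c$ after dissolution, or dissolves into a set that meets this cone. So at most $k$ cells are reached. Every other cell lies in a copy of $A$ below one of them. The cone therefore has at most $k(|A|+1)$ cells, and $\mathbb P^\circ$ can be found by enumeration.

There are finitely many choices for $A$, for splittings and their order, for witnesses $d$, and for the maps and orderings in Definition 3.4. Each remaining condition is syntactic or is a first-order entailment in $\mathcal{CT}$. ∎

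### A.4 Termination

**Proof of Theorem 5.** (1) A firing allows finitely many choices of $A$ and of a splitting of $A\cup\{w\}$. Suppose that the same firing and choices occur in two passive transitions. By Lemma 6(a), cones are never lost and the built-in store only gets stronger. At the second occurrence, $\mathbb B'$ is therefore equivalent to $\mathbb B$, and every part is present. So $\tau\approx\sigma$, a contradiction.

(2) In an infinite sequence, let $r_k$ be the first rule in the ordering that is used infinitely often. Eventually only rules $r_j$ with $j\ge k$ are used. Their passive transitions leave $\mathbb L$ unchanged, and the tops of the cones they add carry only body constraints. None of these constraints has a symbol from the head of $r_k$. So from then on all firings of $r_k$ come from one finite set, up to copies. This contradicts (1).

(3) By induction on the derivation, cells carry only symbols from bodies of propagation rules. Hence propagation rules cause passive transitions, and all other rules use ApplyLinear.

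Call a symbol *removable* if it occurs in a removed head. Its *rank* is the least $k$ such that it occurs in the head of $r_k$. An ApplyLinear transition by $r_j$ deletes from $\mathbb L$ a removable constraint of rank at most $j$. The removable constraints it adds come from the body and have rank greater than $j$. So the vector counting the removable constraints of $\mathbb L$ by increasing rank decreases lexicographically. Passive transitions leave this vector unchanged. There are thus finitely many ApplyLinear transitions, and (2) completes the proof. ∎

**Proof of Theorem 6.** Consider a sequence of consecutive transitions by $\mathcal R$ from a non-failed state $\sigma$. All firings are non-binding. So $A=T$, the stores $\mathbb L$ and $\mathbb B$ stay the same up to logical equivalence, and each transition must add a cone. Call the cones of $\sigma$ *old* and the others *new*. We show that there are finitely many new cones.

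*Solved forms.* By unification, the solutions of $\mathbb B$ are the ground instances of one tuple of terms. Call its variables the *root unknowns*. Proceed through the cones in dependency order. For a top $c$, substitute into $C(c)$ the terms already found for the root variables and the cells below $c$. By (S2), the resulting equations are solvable when the earlier unknowns are treated as fresh constants. A most general unifier expresses $\mathit{own}(c)$ by terms in the earlier unknowns and in further unknowns, which $c$ *introduces*.

Fix these terms once for each cone and rename them for its copies. The solutions of $\mathbb B\wedge C(E)$ for an expansion $E$ are then obtained by giving arbitrary values to all its unknowns.

*Splittings.* In a firing, entailment of $\mathit{pre}_r(K)$ means that the solved form of $K$ is $H\eta$ for a substitution $\eta$ of the head variables. The formula $\Psi$ says that $N$ equals $B_c\eta$ for some values of the local variables. The formula $\Psi_j$ says the same of part $j$, but it also lets the unknowns introduced in $T\setminus A_j$ vary.

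Hence $\Psi\leftrightarrow\bigwedge_j\Psi_j$ holds if no two parts share a local variable and each $A_j$ contains the cells that introduce the non-root unknowns of its part. These conditions are also necessary. If the first fails, $\bigwedge_j\Psi_j$ allows two different values for the shared variable. If the second fails, it allows a wrong value for the unknown.

So the optimal splitting has as its parts the *pieces* $D$ of $B_c$, that is, its connected components under sharing of local variables. The anchor of $D$ is the union of the cones of the cells that introduce unknowns of $D\eta$. We take $D\eta$ as the solved form of the new cell, with its local variables as the unknowns it introduces.

*Mapping into the chase.* Define a map $h$ from unknowns to ground terms. For part 1, send the root unknowns and the unknowns introduced by tops of old cones to one constant. For part 2 there are no old cones, and we send the root unknowns, which are the goal variables, to their constants. The images of the solved constraints in $\mathbb L$ and in the old cones form a finite set of facts. By hypothesis, its Skolem chase $\mathcal M$ is finite.

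When a firing of $r$ with substitution $\eta$ creates a cone, send the unknown for a local variable $Z$ to $f_{r,Z}(h(\bar x\eta))$. Use this same term in all copies of the cone. By induction on the sequence, $h$ maps every solved constraint of every instance into $\mathcal M$. Indeed, $h(H\eta)\subseteq\mathcal M$, and the image of the new piece belongs to the corresponding instance of the Skolemized body.

*Finiteness.* Give old cones level $0$. The level of a new cone is one more than the largest level of a cone whose top introduces an earlier unknown occurring in $D\eta$, or $1$ if there is no such cone. That earlier unknown occurs in $\bar x\eta$. By induction, an unknown introduced at level $\ell$ is therefore mapped to a term of depth at least $\ell$. This term occurs in $\mathcal M$, so levels are bounded.

Each constraint of a solved piece arises from an atom of $\mathcal M$ by replacing subterms with unknowns. Solved pieces thus have bounded size, and contain at most $e$ unknowns for some fixed $e$.

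Suppose there are finitely many cones of level below $\ell$. An anchor at level $\ell$ is a union of at most $e$ copies of them, so there are finitely many anchors up to copies. Each anchor admits finitely many solved pieces. Once a transition has added a given piece over a given anchor, that part is present in all later states. So there are finitely many cones of level $\ell$. Induction on $\ell$ completes the proof. ∎

**Proof of Theorem 7.** Halting is undecidable for deterministic two-counter machines (Minsky 1967). Encode configurations as terms $q(x,y)$ with numerals over $0$ and $s$. A machine is then a finite set of rewrite pairs $u\to v$ of the forms
$$q(X,Y)\to q'(s(X),Y),\qquad q(0,Y)\to q'(0,Y),\qquad q(s(X),Y)\to q'(X,Y),$$
and likewise for the second counter. Let $c_0$ be the initial configuration and $q_f$ the final control state. Consider the program
$$
\begin{array}{rcl}
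\mathit{start}&\Longrightarrow&\mathit{step}(S,u,v)\qquad\text{for each pair }u\to v,\\
\mathit{step}(\mathit{on},X,Y),\ \mathit{step}(S,Y',Z)&\Longrightarrow&S\doteq\mathit{on}\wedge Y'\doteq Y,\\
\mathit{step}(\mathit{on},X,q_f(Y,Z))&\Longrightarrow&\mathit{halt},
\end{array}
$$
with the goal $\mathit{start},\mathit{step}(\mathit{on},c_0,c_0)$. It is non-recursive in the order shown.

In the solved form of every non-failed state reachable in $\omega_e$, each $\mathit{step}$ constraint is of one of two kinds:

- an unchanged variant of some $\mathit{step}(S,u,v)$ that shares no variable with other constraints;
- a ground constraint $\mathit{step}(\mathit{on},c,c')$ in which $c'$ is reachable from $c_0$.

Only the second rule can threaten this invariant, and its first head must match a constraint of the second kind. If its other head does too, it changes nothing or fails. Otherwise it unifies $u$ with a reachable configuration. This either fails or turns $v$ into the successor configuration. So the invariant holds, and $\mathit{halt}$ occurs in a reachable non-failed state only if the machine halts. Conversely, a halting run is reproduced by alternating the first two kinds of rules and finally applying the third.

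Suppose a faithful effective model terminated on all these programs and goals. By König's lemma, its derivation tree for each of them would be finite. Searching that tree for a reporting state would decide the halting problem. ∎
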